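# Nonadaptive Mastermind Algorithms for Databases that Shuffle Their Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Asuncion and Goodrich showed that a database of $g$ binary strings of length $n$, each within distance $d$ of a public reference, can be cloned with $O(d\log gn)$ nonadaptive Mastermind queries. They suggested that the owner defend it by randomly permuting the scores in every response, and they left the strength of this defense open. We determine it, up to polylogarithmic factors, for all $g\le 2^{d/4}$. Randomized nonadaptive cloning takes $\tilde\Theta(d+g\sqrt d)$ queries, and the upper bound is achieved in polynomial time on every database. Thus, a record in a large database costs the attacker only about the square root of its size. Deterministic nonadaptive cloning takes $\tilde\Theta(gd)$ queries. We also show that adaptive attacks need $\tilde\Omega(d+gd^{1/3})$ queries, and that over $c$ colors the exponent of $g$ for nonadaptive attacks is within $1$ of $\log_2 c$.

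## 1 Introduction

A database that answers comparison queries leaks its contents, even if a secure protocol hides everything except the scores. In the *data-cloning attack* of Asuncion and Goodrich [3], an owner, Alice, holds $g$ strings of length $n$, each differing from a public reference $R$ in at most $d$ positions. A querier, Bob, submits a string $Q$ and learns the number of positions in which it matches each of Alice's strings. Over a fixed alphabet, $O(d\log gn)$ queries, all chosen in advance, reveal the whole database with high probability.

That attack is cheap because each query works on all $g$ strings at once, which requires Bob to know which score belongs to which string. The conclusion of [3] therefore proposes that Alice apply a fresh random permutation to every response. Bob then sees only a histogram of scores. We call this a *shuffled response*, and we say that Bob *clones* the database if he recovers it as a multiset.

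When $g$ is large, many strings share each typical score, so Bob cannot follow an individual string from one histogram to the next. The question is how much of the information in these crowded histograms he can still use.

### 1.1 Our Contributions

We show that any binary database can be cloned from shuffled responses, in polynomial time and with high probability, using

$$(d+g\sqrt d)\,\log^{O(1)}(gn)$$

nonadaptive queries. We assume nothing about the strings beyond their distance from $R$. They may be repeated, clustered, or linearly dependent.

We also prove lower bounds, for $g\le 2^{d/4}$. In the following summary, tildes hide factors polylogarithmic in $gn$.

| Attack on a binary database | Queries | Source |
|---|---|---|
| Unshuffled, randomized, nonadaptive | $O(d\log gn)$ | [3] |
| Shuffled, randomized, nonadaptive | $\tilde\Theta(d+g\sqrt d)$ | Theorems 1 and 2 |
| Shuffled, deterministic, nonadaptive | $\tilde\Theta(gd)$ | Theorem 3 |
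| Shuffled, randomized, adaptive | $\tilde\Omega(d+gd^{1/3})$ | Theorem 2 |

So shuffling buys Alice only logarithmic factors until her database has about $\sqrt d$ records. Beyond that size, each record costs Bob about $\sqrt d$ queries, or about $d$ if he must use one list of queries that works for all databases.

Some restriction on the alphabet is necessary. Theorem 4 shows that, with $c$ colors, nonadaptive attacks need $\Omega(g^{\log_2c-1})$ queries, which is superlinear in $g$ for $c\ge5$.

## 2 Attack Scenarios

Two of the scenarios in [3] concern binary vectors. In a genetic database, a vector records which known mutations a person carries. In a social network, it records a user's friends. The natural score in both cases is either the *matching score*, defined above, or the *overlap score*, which counts the positions where both strings differ from $R$. The latter counts shared mutations or mutual friends. Our attack works for both scores.

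A site need not shuffle deliberately to fall under our model. It is enough that it reports, for each $k$, how many of its members have score $k$. The cloned records carry no names, but sparse records can often be re-identified from side information [19].

## 3 Background and Related Work

### 3.1 Mastermind

Chvátal [6] gave nonadaptive strategies for Mastermind with one secret, and later work [7, 16] treats large alphabets and adaptive play. Goodrich [9] introduced the game as an attack on genomic data. Prabhu and Woodruff [21] study a game with many secrets in which a query returns the nearest secret itself. In our setting, no string is ever returned.

### 3.2 Related Reconstruction Models

A shuffled response is an unlabeled one-dimensional projection of a point set. When projection directions may be arbitrary real vectors, few are needed. Lester and Sørensen [14], extending work of Matoušek, Přívětivý and Škovroň [17], show that $O(n\log g\log\log g)$ generic directions determine any $g$ points of $\mathbb R^n$. For mixtures of sparse linear regressions, Krishnamurthy *et al.* [12] use $2d$ Vandermonde directions, chosen so that the points have the same order in every projection. These results depend on high-precision queries, and our lower bounds show that they have no analogue for Mastermind queries.

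We know of no earlier bounds for shuffled Mastermind. The best that we can derive from known algorithms is $\tilde O(gd)$. A response determines one value of a function with a $g$-sparse Walsh–Hadamard transform (see Section 4.3), so sparse Fourier algorithms [1, 13] apply. This keeps only $O(\log g)$ bits of each response, and so it cannot do substantially better. Our attack extracts about $\sqrt d$ bits per response.

We borrow several tools. These are coordinate sampling [10], standard monomials of set systems [2], sparse covers [4], hashing of Fourier coefficients [1], and Kane's bound on the noise sensitivity of polytopes [11]. Lemma 2 is a variant of the Littlewood–Offord inequality for polytopes of O'Donnell, Servedio and Tan [20], whose Gaussian antecedent is due to Nazarov [18]. The even and odd vertices of a parallelepiped, used in Section 5, are a classical example in discrete tomography [5, 17].

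## 4 Exploiting Locality in a Data-Cloning Attack

By complementing positions, we take $R$ to be all zeros. So the database $\mathcal X$ is a multiset of $g$ strings in $\{0,1\}^n$, each with at most $d$ ones. We encode a query $Q$ by the sign vector $\sigma=\mathbf 1-2Q$. The Hamming distance from $Q$ to $y$ is $|Q|+\langle\sigma,y\rangle$, and their overlap is $(|y|-\langle\sigma,y\rangle)/2$. Hence a shuffled response is equivalent to the Laurent polynomial

$$F_\sigma(z)=\sum_{y\in\mathcal X}z^{\beta(y)+\langle\sigma,y\rangle},$$

where $\beta(y)=0$ for the matching score and $\beta(y)=-|y|$ for the overlap score.

We write $\sigma^T$ for $\sigma$ with the signs in the set $T$ flipped, and $y_A$ for the restriction of $y$ to $A$. A Laurent polynomial *vanishes on* an interval if it has no term with exponent in that interval. Logarithms are to base 2.

Let $L=\lceil C\log(2gn)\rceil$, for a large absolute constant $C$. A probability is *negligible* if it is at most $(gnL)^{O(1)}2^{-\Omega(L)}$, with constants independent of $C$. For large $C$, every such probability below is at most $(2gn)^{-10}$.

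Suppose the positions are split into a set $A$ and its complement $B$, and fix $\sigma\in\{\pm1\}^B$. The *tag* of a string $y$ is $y_A$, and its *offset* is $o(y)=\beta(y)+\langle\sigma,y_B\rangle$. The *profile* of a tag $t$ is

$$N_t(z)=\sum_{y\in\mathcal X:\ y_A=t}z^{o(y)}.$$

For $\tau\in\{\pm1\}^A$, the response to the query $(\tau,\sigma)$ is $\sum_t z^{\langle\tau,t\rangle}N_t(z)$.

Our plan is as follows. We choose $A$ sparse, so that changing $\tau$ moves each profile only slightly. Section 4.1 shows that the left end of a profile can then be found from a short window of the responses, at a cost proportional to the number of tags in that window. The same queries serve all windows at once. Section 4.2 shows that the window at a left end usually contains few tags. Bob then flips a few signs of $\sigma$ and watches how each left end moves. This gives him approximate linear measurements of individual strings, with which he halves his error.

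### 4.1 Unmixing a Window of the Responses

Let $S\subseteq\{0,1\}^A$ be nonempty, and let $\lambda$ and $s$ be integers with $|S|\le\lambda\le2^L$ and $s\ge L$. Call $\tau\in\{\pm1\}^A$ *tame* if $|\langle\tau,t\rangle|\le s$ for all $t\in S$. For a family $U=(U_t)_{t\in S}$ of real Laurent polynomials, put

$$G_\tau=\sum_{t\in S}z^{\langle\tau,t\rangle}U_t.$$

**Lemma 1.** *Suppose a uniform $\tau$ is tame with probability at least $1-1/(2\lambda)$. Choose $\tau_1,\dots,\tau_{4\lambda L}$ independently and uniformly. With probability at least $1-\lambda(10Ls+1)2^{-L}$, the following holds for every family $U$, every integer $a$, and every $t\in S$. If all the $G_{\tau_j}$ vanish on $[a-5Ls,a+5Ls]$ and $U_t$ vanishes on $(-\infty,a-s)$, then $U_t$ vanishes on $(-\infty,a+s]$.*

*Proof.* Multiplying by a power of $z$, we may take $a=0$.

We first find a small set of queries that inverts the mixture locally. For $T\subseteq A$, regard $t^T=\prod_{j\in T}t_j$ as a function on $S$. Scan the sets $T$ in increasing order of $\sum_{j\in T}2^j$, and keep those whose monomials are not spanned by earlier ones. The monomials of the resulting family $\mathcal D$ form a basis of the real functions on $S$, so $|\mathcal D|\le\lambda$.

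If $T$ is rejected and $j\notin T$, then multiplying the dependence by $t_j$ shows that $T\cup\{j\}$ is rejected. So $\mathcal D$ is closed under taking subsets, and its members have size at most $\log\lambda\le L$.

Let $\Delta=z-z^{-1}$. Since $1-z^{-2\tau_jt_j}=t_j\tau_jz^{-\tau_j}\Delta$, where $\tau_j$ here denotes a coordinate of $\tau$, we have

$$\sum_{T'\subseteq T}(-1)^{|T'|}G_{\tau^{T'}}=\Big(\prod_{j\in T}\tau_jz^{-\tau_j}\Delta\Big)\sum_{t\in S}t^Tz^{\langle\tau,t\rangle}U_t.$$

Multiplication by a Laurent polynomial with exponents in $[-L,L]$ turns the product on the right into $\Delta^L$. Expand the indicator of a single $t\in S$ in the basis given by $\mathcal D$, and divide by $z^{\langle\tau,t\rangle}$. For tame $\tau$ we obtain

$$\Delta^LU_t=\sum_{T\in\mathcal D}p_{t,T}\,G_{\tau^T},\tag{1}$$

where the $p_{t,T}$ do not depend on $U$ and have exponents in $[-2s,2s]$.

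Bob cannot ask these queries, since he does not know $\mathcal D$ in advance. We use them only to show that a random query makes progress. For $0\le i\le L$, let $w_i=5Ls-3si$, and define two linear maps:

- $\pi_i(U)$ lists the coefficients of $\Delta^{iL}U_t$ on $[-w_i,w_i]$, for all $t\in S$.
- $\rho_{i,\tau}(U)$ lists the coefficients of $\Delta^{iL}G_\tau$ on $[-w_i+s,w_i-s]$.

These maps have three properties.

(a) If $G_\tau$ vanishes on $[-w_0,w_0]$, then $\rho_{i,\tau}(U)=0$, because $w_i+iL\le w_0$.

(b) If $\tau$ is tame, then $\rho_{i,\tau}(U)$ is a linear function of $\pi_i(U)$.

(c) If $\tau$ is tame and $i<L$, then $\pi_{i+1}(U)$ is a linear function of $(\rho_{i,\tau^T}(U))_{T\in\mathcal D}$, by (1).

Fix any vector space $V$ of families, and let $\tau$ be uniform. Each $\tau^T$ is uniform too, so with probability at least $1/2$ all the $\tau^T$, $T\in\mathcal D$, are tame. In that case (c) shows that the numbers $\dim\rho_{i,\tau^T}(V)$ sum to at least $\dim\pi_{i+1}(V)$. Taking expectations,

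$$\mathbb E\big[\mathbf 1_{\tau\text{ tame}}\dim\rho_{i,\tau}(V)\big]\ge\frac{\dim\pi_{i+1}(V)}{2\lambda}.\tag{2}$$

Let $V_k$ be the space of families for which the first $k$ sampled polynomials $G_\tau$ vanish on $[-w_0,w_0]$, and let $\delta_i(k)=\mathbb E\dim\pi_i(V_k)$. If the next sample $\tau$ is tame, then (a) and (b) give

$$\dim\pi_i(V_k)-\dim\pi_i(V_{k+1})\ge\dim\rho_{i,\tau}(V_k).$$

So (2) implies $\delta_i(k)-\delta_i(k+1)\ge\delta_{i+1}(k)/(2\lambda)$. Summing over $4\lambda$ consecutive steps, and using that $\delta_{i+1}$ is nonincreasing, we get

$$\delta_{i+1}(k+4\lambda)\le\tfrac12\,\delta_i(k).$$

Hence $\delta_L(4\lambda L)\le2^{-L}\lambda(10Ls+1)$. By Markov's inequality, $\pi_L(V_{4\lambda L})=0$ with the stated probability.

On this event, every $U\in V_{4\lambda L}$ has $\Delta^{L^2}U_t$ vanishing on $[-2Ls,2Ls]$. If the lowest exponent of $U_t$ were some $e\in[-s,s]$, then the lowest exponent of $\Delta^{L^2}U_t$ would be $e-L^2$, which lies in that interval. This is a contradiction. ∎

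### 4.2 Bounding the Number of Tags in a Window

The left end of a profile is a minimum of many affine functions of $\sigma$, so we need anticoncentration for such extremes. We use the following result of Kane [11, Corollary 4]. Let $P$ be an intersection of $k$ halfspaces, let $\sigma$ be a uniform sign vector, and obtain $\sigma'$ by flipping each sign independently with probability $\varepsilon$. Then the probability that exactly one of $\sigma,\sigma'$ lies in $P$ is $O(\sqrt{\varepsilon\log 2k})$.

**Lemma 2.** *Let $f(\sigma)=\max_i(b_i+\langle\sigma,v_i\rangle)$ be a maximum of at most $g$ functions, where each $v_i\in\{0,\pm1\}^B$ has at least $r>0$ nonzero entries. For uniform $\sigma$ and $W\ge1$,*

$$\Pr[\,|f(\sigma)|\le W\,]=O\big(W\sqrt{L/r}\big).$$

*Proof.* Let $\varepsilon=KW^2/r$, for a large absolute constant $K$. We may assume $\varepsilon\le1/L$, since otherwise the bound is trivial. Let $r_i$ be the number of nonzero entries of $v_i$. By Hoeffding's inequality, except with negligible probability, $|\langle\sigma,v_i\rangle|\le\sqrt{Lr_i}$ for all $i$.

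Fix such a $\sigma$ with $|f(\sigma)|\le W$, and let $i$ attain the maximum. The change $\langle\sigma'-\sigma,v_i\rangle$ is a sum of independent terms bounded by $2$. Its standard deviation $\eta$ satisfies $\eta\ge\sqrt{2\varepsilon r_i}\ge W\sqrt{2K}$. Its mean has absolute value at most $2\varepsilon\sqrt{Lr_i}\le\sqrt2\,\eta$.

By the Berry–Esseen theorem, for large $K$ the change exceeds its mean by $2\eta$ with probability at least $1/100$. It then exceeds $2W$, so $\sigma'$ leaves the polytope $\{f\le W\}$. Kane's bound now gives the lemma, since the negligible term is less than $1/\sqrt n$. ∎

A window may contain many *strings*, because nearby strings have nearby offsets. Nearby strings also tend to have the same tag, however, and the two effects balance.

**Lemma 3.** *Put each position in $A$ independently with probability $\alpha\le1/2$, and choose $\sigma\in\{\pm1\}^B$ uniformly. Fix $x\in\mathcal X$ and $W\ge1$, and let $a$ be the lowest exponent of $N_{x_A}$. The expected number of tags whose profiles have a term in $[a-W,a+W]$ is*

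$$O\big(L+L^3gW\sqrt\alpha\big).$$

*Proof.* Call $A$ *regular* if any two strings of $\mathcal X$ at distance at least $L$ have at least a quarter of their differences in $B$. Irregular sets have negligible probability and contribute at most $1$ to the expectation.

Let $y^*$ be a string with tag $x_A$ and offset $a$. For each power of two $r\le n$, let

$$Y_r=\{y\in\mathcal X:\ |o(y)-a|\le W,\ \ r\le\operatorname{dist}(y,y^*)<2r\}.$$

Fix a regular $A$ and a string $y$. If $y\in Y_r$, then

$$\max\{o(y)-o(y'):\ y'\in\mathcal X,\ y'_A=x_A,\ \operatorname{dist}(y,y')\ge r\}$$

is attained at $y^*$ and lies in $[-W,W]$. The index set of this maximum does not depend on $\sigma$. So Lemma 2 gives

$$\Pr[y\in Y_r\mid A]=O\big(W\sqrt{L/r}\big),\tag{3}$$

a bound that is trivial when $r<L$.

Next we fix, for each $r$, a sparse cover [4] of $\mathcal X$ that does not depend on $A$ or $\sigma$. This is a family of clusters with the following properties:

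- Each string lies in at most $L$ clusters.
- Each cluster lies within distance $O(rL)$ of a string called its *hub*.
- For each string, some cluster contains all strings within distance $2r$ of it.

To build it, we work in phases. A phase starts with the set $Z$ of distinct strings not yet served. Pick $u\in Z$, let $Z_i$ be the part of $Z$ within distance $4ri$ of $u$, and take the least $i\ge0$ with $|Z_{i+1}|\le2|Z_i|$. Then $i\le\log g$. Make a cluster with hub $u$ from all strings within distance $2r$ of $Z_i$, declare $Z_i$ served, and delete $Z_{i+1}$ from $Z$. Repeat until $Z$ is empty. The clusters of a phase are disjoint, and a phase serves at least half of the unserved strings, so there are at most $L$ phases.

The set $Y_r$ lies in a single cluster. So its number of tags is at most $1$ plus the number of pairs $(y,P)$ in which $P$ is a cluster, $y\in P\cap Y_r$, and $y$ has a different tag from the hub of $P$. This last condition depends only on $A$, and it has probability $O(\min\{1,\alpha rL\})=O(\sqrt{\alpha rL})$. By (3), regular sets $A$ contribute at most

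$$1+gL\cdot O\big(\sqrt{\alpha rL}\big)\cdot O\big(W\sqrt{L/r}\big)=1+O\big(L^2gW\sqrt\alpha\big)$$

to the expected number of tags in $Y_r$. We sum over the at most $L$ values of $r$ and add $1$ for the tag of $y^*$. ∎

### 4.3 Reading the Tags and Their Profiles

Bob will maintain a list of at most $gL$ *centers*, which are strings that approximate those in $\mathcal X$. Given good centers, he can find all the tags by a standard sparse Fourier computation.

**Lemma 4.** *Fix $A$, $\sigma\in\{\pm1\}^B$, and a list of at most $gL$ centers. Suppose each $y\in\mathcal X$ differs from some center in at most $2L^3$ positions of $A$. Then $O(gL^5)$ nonadaptive queries determine all tags and profiles, in polynomial time and with negligible failure probability. The queries do not depend on the centers.*

*Proof.* For $u\in\mathbb F_2^n$, evaluate the response to the sign vector $((-1)^{u_j})_j$ at $z=\mathrm i=\sqrt{-1}$. This gives

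$$\Phi(u)=\sum_y\omega_y(-1)^{\langle u,y\rangle},\tag{4}$$

where $y$ ranges over distinct strings and $\omega_y\ne0$ is the multiplicity of $y$ times $\mathrm i^{\beta(y)+|y|}$.

A BCH code [15] provides $O(L^4)$ parity checks on $A$ from which any vector of weight at most $2L^3$ can be recovered in polynomial time. (If $|A|=O(L^4)$, we can use the individual coordinates.) Let $\mathcal V$ consist of these checks, $L$ uniformly random vectors supported on $A$, and $0$.

Choose a uniform binary matrix $H$ with $n$ columns and $k=\lceil\log2g\rceil$ rows. Query $\Phi(v+H^{\mathsf T}e)$ for all $v\in\mathcal V$ and $e\in\mathbb F_2^k$. For each bucket $b\in\mathbb F_2^k$, compute

$$2^{-k}\sum_e(-1)^{\langle e,b\rangle}\Phi(v+H^{\mathsf T}e)=\sum_{y:\,Hy=b}\omega_y(-1)^{\langle v,y\rangle}.$$

A given $y$ is alone in its bucket with probability at least $1/2$. In that case, dividing by the value at $v=0$ reveals every parity $\langle v,y\rangle$. BCH decoding relative to each center produces at most $gL$ candidates, including $y_A$. The random parities eliminate all the wrong ones, except with negligible probability.

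Bob applies this procedure to every bucket, keeps at most one surviving candidate from each, and repeats the whole process $L$ times. Except with negligible probability, he obtains a set $S$ of at most $4gL$ candidates that contains every tag.

Finally, he asks $16gL^2$ queries $(\tau_j,\sigma)$ with uniform $\tau_j$. He solves the resulting linear system for profiles indexed by $S$ and supported on $[-s,s]$, where $s=2n+L$. Every $\tau$ is tame for this $s$. Lemma 1, with $a=0$ and $\lambda=4gL$, shows that the solution is unique except with negligible probability. False candidates receive the zero profile. ∎

### 4.4 Reducing Cloning to Unmixing

Say that a list of centers has *radius* $D$ if every string of $\mathcal X$ is within distance $D$ of some center. Suppose Bob has at most $gL$ centers of radius $D$, where $2L^3<D\le d$. We show how he halves the radius. Set

$$\alpha=L^3/D,\qquad s=\lceil L\sqrt{\alpha d}\,\rceil,\qquad W=7Ls,\qquad M=\lceil L^8/\alpha\rceil.$$

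Note that $\alpha<1/2$ and $\alpha d\ge L^3$. Let $\lambda$ be four times the bound of Lemma 3, rounded up, so that

$$\lambda=O\big(L+L^5g\alpha\sqrt d\big).$$

**The queries.** In one *trial*, Bob chooses $A$ and $\sigma$ as in Lemma 3. Independently, he chooses uniform $\tau_1,\dots,\tau_{4\lambda L}\in\{\pm1\}^A$, and sets $h_1,\dots,h_M\subseteq B$ that contain each position of $B$ independently with probability $\alpha$. He asks the queries of Lemma 4 for $(A,\sigma)$, and all the queries $(\tau_j,\sigma^{h_k})$. The total is

$$O(gL^5)+4\lambda LM=\tilde O(D+g\sqrt d).\tag{5}$$

By the Chernoff and Hoeffding bounds, the following hold except with negligible probability.

1. For each $y\in\mathcal X$ and each string or center $y'$, the number $\operatorname{dist}(y_A,y'_A)$ differs from its mean $\mu=\alpha\operatorname{dist}(y,y')$ by at most $\mu/2+L$.
2. Every tag $t$ has at most $2\alpha d$ ones, and $|\langle\tau_j,t\rangle|\le s$ for every $j$.
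3. Replacing $\sigma$ by any $\sigma^{h_k}$ changes each offset by at most $s$.

For the third statement, note that $h_k$ contains at most $2\alpha d$ ones of any string, except with negligible probability, and that $\sigma$ is independent of $h_k$.

By the first statement, Lemma 4 applies, so Bob learns all tags and profiles. He processes each tag separately. We follow the tag $t=x_A$ of a fixed string $x\in\mathcal X$. Bob selects a center $\hat x$ minimizing $\operatorname{dist}(t,\hat x_A)$. The first statement gives

$$\alpha\operatorname{dist}(x,\hat x)\le6L^3,\qquad\alpha\operatorname{dist}(x,y)\le2L\quad\text{for all }y\in\mathcal X\text{ with }y_A=t.\tag{6}$$

**Tracking the left end.** Let $a$ be the lowest exponent of $N_t$. For $h\subseteq B$, let $a(h)$ be the lowest exponent of the profile of $t$ under $\sigma^h$. Let $S$ be the set of tags whose profiles under $\sigma$ have a term in $[a-W,a+W]$. Bob knows $a$ and $S$. By Lemma 3 and Markov's inequality, $|S|\le\lambda$ with probability at least $3/4$. Otherwise he skips this tag.

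For each $k$, Bob solves the following linear system for polynomials $(U_u)_{u\in S}$ supported on $[a-W,a+W]$:

- For every $j$, the sum $\sum_{u\in S}z^{\langle\tau_j,u\rangle}U_u$ agrees with the response to $(\tau_j,\sigma^{h_k})$ on $[a-5Ls,a+5Ls]$.
- $U_t$ vanishes on $(-\infty,a-s)$.

By statements 2 and 3, tags outside $S$ contribute nothing to this part of the responses, and $|a(h_k)-a|\le s$. So the true profiles under $\sigma^{h_k}$, truncated to $[a-W,a+W]$, form a solution.

The set $S$ is determined by $A$ and $\sigma$, and the $\tau_j$ are uniform given these. Since tags have at most $2\alpha d$ ones, a uniform $\tau$ fails to be tame with probability at most $2ge^{-L^2/4}\le1/(2\lambda)$. We may therefore apply Lemma 1 to the difference of two solutions. Except with negligible probability, all solutions have the same $U_t$ on $(-\infty,a+s]$. Thus Bob learns $a(h_k)$ for every $k$.

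**Improving the center.** Fix $A$ and $\sigma$ such that (6) holds, and let $h$ have the distribution of the $h_k$. Flipping $h$ lowers the offset of $y$ by $2\sum_{j\in h}\sigma_jy_j$. Taking minima over the strings with tag $t$, we get

$$\Big|\frac{a-a(h)}2-\sum_{j\in h}\sigma_jx_j\Big|\le\max_{y\in\mathcal X:\,y_A=t}\operatorname{dist}(x_h,y_h).\tag{7}$$

Let $Y(h)$ be the number $(a-a(h))/2-\sum_{j\in h}\sigma_j\hat x_j$, clipped to $[-20L^3,20L^3]$. Define $E(h)$ by

$$Y(h)=\sum_{j\in h}\sigma_j(x_j-\hat x_j)+E(h).$$

By (6), except with negligible probability, the right side of (7) is at most $4L$ and $\operatorname{dist}(x_h,\hat x_h)\le10L^3$. Then no clipping occurs and $|E(h)|\le4L$. Since always $|E(h)|\le20L^3+n$, it follows that $\mathbb E[E(h)^2]\le17L^2$.

For $j\in B$, put

$$\xi_j(h)=\frac{\sigma_j(\mathbf 1_{j\in h}-\alpha)}{\alpha(1-\alpha)}.$$

Then $\mathbb E[\xi_jY]=x_j-\hat x_j+b_j$, where $b_j=\mathbb E[\xi_jE]$. The functions $\sqrt{\alpha(1-\alpha)}\,\xi_j$ are orthonormal, so Bessel's inequality gives $\sum_jb_j^2\le34L^2/\alpha$. Hence the number of positions with $|b_j|\ge1/4$ is at most

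$$544L^2/\alpha=544D/L\le D/2.$$

The variable $\xi_jY$ is bounded by $O(L^3/\alpha)$ and has variance $O(L^6/\alpha)$. By Bernstein's inequality, except with negligible probability, its average over $h_1,\dots,h_M$ is within $1/4$ of its mean for all $j\in B$.

Bob outputs a new center. It equals $t$ on $A$, and at $j\in B$ it is the bit nearest to

$$\hat x_j+\frac1M\sum_{k=1}^M\xi_j(h_k)Y(h_k).$$

This bit equals $x_j$ whenever $|b_j|<1/4$.

Adding up the failure probabilities, one trial produces a center within distance $D/2$ of $x$ with probability at least $1/2$. A trial produces at most $g$ centers, since Bob can discard any trial that reports more than $g$ tags. So $L$ independent trials produce at most $gL$ centers, and these have radius $D/2$ except with negligible probability. Repeating this step gives our main result.

**Theorem 1.** *There is a randomized nonadaptive attack that makes $(d+g\sqrt d)\log^{O(1)}(2gn)$ queries, runs in time polynomial in $g$ and $n$, and has the following guarantee. For every database of $g$ binary strings of length $n$, each within distance $d$ of $R$, it clones the database from shuffled responses with probability at least $1-1/n$. This holds for both the matching score and the overlap score.*

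*Proof.* The single center $R$ has radius $d$. Halve the radius, with fresh randomness each time, until it is at most $2L^3$. Then apply Lemma 4 with $A$ equal to the set of all positions. The tags are now the strings themselves, and $N_t(1)$ is the multiplicity of $t$.

There are at most $L$ halvings, each with $L$ trials, so (5) gives the query bound. The total failure probability is negligible. Centers are used only in decoding, so all the queries can be drawn in advance from $n$, $d$ and $g$. The decoding consists of polynomially many BCH decodings, averages, and rational linear systems of polynomial size. ∎

## 5 How Much Protection Shuffling Provides

In this section we use the matching score.

### 5.1 Randomized Attacks

Assume $d\ge4$ and $g\le2^{d/4}$. Let Alice choose $g$ independent strings, uniform on the first $d$ positions and zero elsewhere. Any particular multiset has probability at most $g!\,2^{-gd}\le2^{-3gd/4}$.

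Consider an attack with $m$ queries that succeeds with probability $2/3$ on every database. Fix its coins so that it succeeds with probability at least $2/3$ on this random one. Suppose that, outside an event of probability $1/3$, each response lies in a set of at most $2^b$ values determined by its query. Outside that event the attack has at most $2^{bm}$ outputs, so $2^{bm}2^{-3gd/4}\ge1/3$. That is,

$$m=\Omega(gd/b).\tag{8}$$

Bounding $b$ yields the following.

**Theorem 2.** *Let $d\ge4$ and $g\le2^{d/4}$. An attack that clones every binary database from shuffled responses with probability $2/3$ needs*

$$\Omega\Big(\frac d{\log d}+\frac{g\sqrt d}{\log^{3/2}(gd)}\Big)$$

*queries if it is nonadaptive. If it is adaptive, the same bound holds with $d^{1/3}$ in place of $\sqrt d$.*

*Proof.* For the first term, let the database consist of $g$ copies of one random string. There are $2^d$ possibilities, and each query has at most $d+1$ responses.

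For the second term, we may assume $m\le gd$. If the queries are fixed, Hoeffding's inequality shows that, with probability at least $2/3$, all $gm$ scores are within $O(\sqrt{d\log gd})$ of their means. Each response is then described by $O(\sqrt{d\log gd})$ counts between $0$ and $g$. So (8) applies with $b=O(\sqrt d\log^{3/2}gd)$.

For adaptive attacks we need a bound that holds for all queries at once. Identify the first $d$ positions of each string with $\tilde x\in\{\pm1\}^d$. Given the query, the score is determined by $\langle\sigma,\tilde x\rangle$, where $\sigma\in\{\pm1\}^d$. Let $k=\lceil d^{2/3}\rceil$. If $k$ strings satisfy $|\langle\sigma,\tilde x\rangle|\ge\theta$, then some signed sum of their inner products is at least $k\theta$. The probability that this happens for some $\sigma$ is at most

$$2^d(2g)^ke^{-k\theta^2/(2d)},$$

which is below $1/3$ for some $\theta=O(d^{2/3}\sqrt{\log2g})$. Otherwise, every response is described by fewer than $k$ outlying scores and $O(\theta)$ counts. So (8) applies with $b=O(d^{2/3}\log^{3/2}gd)$. ∎

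### 5.2 Deterministic Attacks

If the database may be chosen after the queries are known, the square-root saving disappears.

For the upper bound we use a consequence of the restricted isometry theorem for bounded orthonormal systems ([22] and [8, Theorem 12.32]). Given $N$ orthonormal functions of absolute value at most $1$ on a probability space, there are $k\log N\cdot\log^{O(1)}(2k\log N)$ points such that no nonzero combination of at most $k$ of the functions vanishes at all of them.

**Theorem 3.** *Let $g\le2^{d/4}$. A fixed list of queries whose shuffled responses determine every binary database has at least $gd/(4\log(d+1))$ members. There is such a list with $\tilde O(gd)$ members.*

*Proof.* Take a list of $m$ queries, and let $k=\lfloor\log g\rfloor$. For $j=1,\dots,k$ in turn, consider positions $2j-1$ and $2j$. Each query gives equal scores either to the patterns $01$ and $10$ or to the patterns $00$ and $11$. Choose a pair of patterns $(a_j,b_j)$ on which at least half of the remaining queries tie, and discard those queries. At most $m/2^k$ queries remain at the end.

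At least $d/2$ of the first $d$ positions are still unused. If $m<gd/(4\log(d+1))$, then $(d+1)^{m/2^k}<2^{d/2}$. So two distinct patterns $a_0,b_0$ on these positions tie on every remaining query.

Form the $2^{k+1}$ strings that use $a_j$ or $b_j$ for each $j$ and are zero elsewhere. Split them into two databases by the parity of the number of $b_j$ used, and pad both to size $g$ with copies of $R$. The databases are different, but their responses differ by

$$\prod_{j=0}^k\big(z^{\langle\sigma,a_j\rangle}-z^{\langle\sigma,b_j\rangle}\big),$$

which is zero for every query in the list.

For the upper bound, the functions (4) of two different databases differ by a nonzero combination of at most $2g$ characters $(-1)^{\langle u,y\rangle}$ with $|y|\le d$. There are at most $(n+1)^d$ such characters, so the cited result gives a list of size $\tilde O(gd)$. ∎

### 5.3 Larger Alphabets

Without shuffling, an alphabet of $c$ colors multiplies the bound of [3] by only $c-1$. With shuffling, it changes the exponent of $g$.

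**Theorem 4.** *Let $c\ge2$ and $d>\log g$. Over $c$ colors, a nonadaptive attack on shuffled responses that succeeds with probability $2/3$ on every database needs at least $g^{\log c-1}/3$ queries. Some fixed list of $O(c\,g^{\log c+1}d\log cn)$ queries determines every database.*

*Proof.* Let $k=\lfloor\log g\rfloor+1\le d$. In each of the first $k$ positions, choose a random pair of distinct colors. Form the $2^k$ strings that use these colors and agree with $R$ elsewhere. Split and pad them as in Theorem 3, and give Alice one of the two databases at random.

The difference of the responses again factors over the positions. It is nonzero only if the query uses one of the two chosen colors in all $k$ positions, which has probability $(2/c)^k$. So $m$ queries succeed with probability at most $\frac12+\frac m2(2/c)^k$. Since $k\ge\log g$, the lower bound follows.

For the upper bound, let $\nu$ be a nonzero real function on strings, supported on $p$ of them. We claim that a uniform query $Q$ makes $\sum_y\nu(y)z^{\operatorname{score}(Q,y)}$ nonzero with probability at least $p^{-\log c}$. This is clear for $p=1$.

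For $p>1$, split the support by its color at a position where it is not constant, and fix the query elsewhere. The polynomials for the $c$ completions of the query are obtained from the polynomials of the $c$ parts by the matrix $J+(z-1)I$, where $J$ is the all-ones matrix. This matrix is nonsingular over $\mathbb R(z)$. So if some part has a nonzero polynomial, then so does some completion. The smallest nonempty part has at most $p/2$ strings, and induction gives probability at least $c^{-1}(p/2)^{-\log c}=p^{-\log c}$.

Thus a uniform query separates two given databases with probability at least $(2g)^{-\log c}$. A union bound over at most $(cn)^{2gd}$ pairs completes the proof. ∎

## 6 Conclusion

We have determined, up to polylogarithmic factors, what permuting responses achieves against nonadaptive cloning of a binary database. It forces the number of queries to grow linearly with the number of records, but a randomized attacker pays only about $\sqrt d$ queries per record. The result is asymptotic: our logarithmic factors are large, and we make no claim about performance at the sizes of the case studies in [3].

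Two gaps remain. For adaptive attacks, the cost per record lies between about $d^{1/3}$ and $d^{1/2}$. For larger alphabets, Theorem 4 gives the exponent of $g$ only to within $1$. In particular, it leaves open whether a number of queries nearly linear in $g$ suffices for the four-letter alphabet of DNA.
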